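\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathcal{T}}

\title{A Short Proof of the Shah--Xie Delay Bound\\ for Acyclic Datacenter Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider a slotted acyclic network fed by Poisson flows of arbitrary sizes, with finite total arrival rate and every node loaded below capacity. Shah and Xie proved that, for a suitable slot length, a centralized controller can keep the mean delay of every flow type within a universal constant times $\#\text{hops}\times(1+\text{flow-size}/\text{gap-to-capacity})$. Their proof rests on two continuous-time product-form networks and on an emulation of one of them by the slotted network.

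We give a short proof that needs neither of these networks and no emulation. Our controller keeps one stack per node and sweeps through the nodes at most once per slot. Its action at a node is a permutation whose cycles can be written in one line, and a product measure is constant on each cycle. This gives the stationary distribution of the slotted network itself, and the delay bound follows from Little's law.
\end{abstract}

\section{Introduction}

A datacenter controller must decide when each flow enters the network (congestion control) and which packet each node sends in each slot (scheduling). Shah and Xie \cite[Theorem 3.1]{SX} showed that, in an acyclic network with Poisson arrivals and short enough slots, these decisions can be made so that flows of size $x$ on a route with $d$ hops and bottleneck load $\rho<1$ have mean delay
\[
O\Big(\frac{xd}{1-\rho}+d\Big).
\]
The constant depends neither on the network nor on the other flows. We reprove this theorem in the same generality, using a different controller that is much easier to analyze.

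\subsection{Related Work}

\noindent\textbf{The original proof.}
In \cite{SX}, flows first cross a simulated bandwidth-sharing network under the store-and-forward allocation. The analysis of this stage uses its product form, insensitivity and reversibility \cite{BP,Zachary}. Flows then enter the slotted network, which emulates a continuous-time network of last-come-first-serve preemptive-resume (LCFS-PR) queues. The delay in the latter comes from the theory of quasi-reversible networks \cite{BCMP,Kelly}, with deterministic sizes treated as limits of phase-type distributions. The emulation extends \cite{EMPS,JS} and is verified by a nested induction over nodes and busy cycles.

Since the external arrivals are already Poisson, the first stage could be omitted. That still leaves the quasi-reversibility theory and the emulation. We are not aware of an earlier proof that avoids them.

\medskip
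\noindent\textbf{Product forms in discrete time.}
Discrete-time networks with product-form laws go back at least to Daduna and Schassberger \cite{DS}; see also \cite{Daduna}. Our law for a single stack is the discrete counterpart of the classical LCFS-PR law \cite{Kelly}, and we claim no novelty for it. The familiar obstacle in discrete time is that several customers may reach a node in the same slot. Our controller is designed so that this never happens.

\medskip
\noindent\textbf{Carriers and dummy arrivals.}
A carrier that visits sites in order and interacts with each through a bijection is a device from the box-ball system \cite{TM}. The principle that such dynamics preserve a product measure when the local map does is the detailed balance condition of Croydon and Sasada \cite{CS}. Our blank tokens resemble the dummy packets used for Poissonization in \cite{EMPS,JS}. From \cite{SX} we keep the LCFS order, the use of short slots to absorb rounding, and the final appeal to Little's law.

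\subsection{Our approach}

The controller mixes the arriving flows with a much faster stream of \emph{blanks}, and releases the resulting tokens one per slot. Each released token is carried past all the nodes in topological order. A carried flow is pushed onto the stack of the next node on its route. A carried blank lets a node send one packet of its top flow, and if that packet is the last, the flow is popped and carried onward.

Only one token is carried at a time, so streams never merge and the nodes can be analyzed one by one. A node loses a slot whenever the carried token is a flow. When slots are short, almost all tokens are blanks and this loss is negligible.

\subsection{Our Contributions}

We contribute the controller and the resulting proof, whose core is the cycle \eqref{eq:cycle}. Apart from elementary facts about Poisson processes and countable Markov chains, including the ergodic theorem, the only result we quote is the mean length of an $M/D/1$ queue. In particular, no product-form or insensitivity theorem is used, and no lemma of \cite{SX}.

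\subsection{Organization}

Section~\ref{sec:model} recalls the model and Section~\ref{sec:results} states the results. Section~\ref{sec:gate} describes the congestion control. Section~\ref{sec:sweep} describes the scheduler and contains the proofs. Section~\ref{sec:discussion} compares our scheme with the original one.

\section{Model and Notation}\label{sec:model}

The model is that of \cite[Section 2]{SX}.

\subsection{An Acyclic Model}

The network is a finite directed acyclic graph. Number its nodes $1,\dots,N$ so that every link leads to a higher number. A route $j$ is a directed path, and $d_j\ge1$ is the number of its nodes.

\subsection{Network Dynamics}

\noindent\textbf{Flow arrivals.}
A flow has a \emph{type} $c=(j,x)$, consisting of a route and a size $x>0$. The set $\T$ of types is countable. We write $v\in j$, or $v\in c$, if the route visits node $v$. Flows of the different types arrive as independent Poisson processes of rates $\lambda_c>0$, and the system starts empty. Put
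\[
f_v=\sum_{c=(j,x):\,v\in j}x\lambda_c,\qquad
\rho_j=\max_{v\in j}f_v,\qquad
\bar\lambda=\sum_{c\in\T}\lambda_c .
\]
We call the rates \emph{admissible} if $f_v<1$ for every $v$ and $\bar\lambda<\infty$. The last condition is implicit in \cite{SX}, where the slot length of Section 5.1 would otherwise be zero. It cannot be dropped, since every flow occupies at least one slot at its first node.

\medskip
\noindent\textbf{Discretization.}
Slot $t$ is the interval $[t\epsilon,(t+1)\epsilon)$. A flow of type $c=(j,x)$ consists of $n_c=\lceil x/\epsilon\rceil$ packets. It waits in an external buffer until the controller admits it to the first node of its route. Each node sends at most one packet per slot, and that packet is available at the next node when the slot ends. The flow is delivered when the last node of its route has sent all its packets.

\subsection{Notation}

The \emph{waiting delay} of a flow runs from arrival to admission, and its \emph{scheduling delay} from admission to delivery. Let $D_W^c$ and $D_S^c$ be the limits superior, as $k\to\infty$, of the averages of these delays over the first $k$ flows of type $c$. The total delay is $D^c=D_W^c+D_S^c$.

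\section{Main Results}\label{sec:results}

\begin{thm}\label{thm:main}
Consider the acyclic network of Section~\ref{sec:model} with admissible Poisson arrivals, and choose any slot length
\begin{equation}\label{eq:eps}
0<\epsilon\le\frac{\min_v(1-f_v)}{2(1+2\bar\lambda)} .
\end{equation}
There is a joint congestion control and scheduling scheme under which, with probability $1$, every type $c=(j,x)$ satisfies
\[
D^c\le\frac{2xd_j}{1-\rho_j}+3d_j .
\]
\end{thm}

This is \cite[Theorem 3.1]{SX} with universal constant $C=3$. We bound the two parts of the delay separately, for the scheme defined in Sections~\ref{sec:gate} and~\ref{sec:scheme}.

\begin{thm}\label{thm:wait}
Under the assumptions of Theorem~\ref{thm:main}, our scheme has $D_W^c\le1$ for every type $c$, with probability $1$.
\end{thm}

\begin{thm}\label{thm:sched}
Under the assumptions of Theorem~\ref{thm:main}, our scheme has
\[
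D_S^c\le\epsilon+d_j+\sum_{v\in j}\frac{2x}{1-f_v}
\]
for every type $c=(j,x)$, with probability $1$.
\end{thm}

Theorem~\ref{thm:main} follows by adding these bounds, since $f_v\le\rho_j$ for $v\in j$ and $1+\epsilon\le2d_j$.

\section{Congestion Control: A Single Gate}\label{sec:gate}

Put
\[
R=\frac1\epsilon-1,\qquad \lambda_0=R-\bar\lambda .
\]
By \eqref{eq:eps}, $\lambda_0>0$. The controller generates \emph{blanks} as a Poisson process of rate $\lambda_0$, independent of the flows. Blanks exist only in its memory and are never transmitted. We call flows and blanks \emph{tokens}. The \emph{label} of a flow is its type, and the label of a blank is $0$. Tokens thus arrive as a Poisson process of rate $R$, and their labels are i.i.d., independent of the arrival times, with law
\[
p(a)=\lambda_a/R,\qquad a\in\T\cup\{0\}.
\]

\noindent\textbf{Policy.}
The controller lists the tokens in order of arrival. We call this list the \emph{gate}. At the start of each slot the oldest token in the gate, if there is one, is \emph{released}. If it is a flow, that flow is admitted.

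\medskip
Let $Q_t$ be the number of tokens in the gate at time $t\epsilon$, just before the release. Then
\[
Q_{t+1}=(Q_t-1)^++A_t,
\]
where the $A_t$ are i.i.d.\ Poisson variables of mean $\theta=\epsilon R=1-\epsilon$. This is the embedded chain of the $M/D/1$ queue with load $\theta<1$. It has a stationary law $\nu$, whose mean is given by the Pollaczek--Khinchine formula \cite[Chapter 5]{Kleinrock}:
\begin{equation}\label{eq:pk}
\E_\nu[Q]=\theta+\frac{\theta^2}{2(1-\theta)}\le\frac{\theta}{1-\theta}=R .
\end{equation}

\section{Scheduling: Sweeping the Stacks}\label{sec:sweep}

\subsection{Scheduling Scheme}\label{sec:scheme}

For each node $v$ the controller keeps a \emph{stack}. This is a finite word in the letters $(c,k)$, where $v\in c$ and $0\le k<n_c$, and its last letter is the top. The letter $(c,k)$ stands for a flow of type $c$ of which $v$ has sent $k$ packets and holds all the others.

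In a slot with no release, every node idles. Otherwise the released token is placed in a \emph{carrier}, which visits the nodes $1,\dots,N$ in order. This \emph{sweep} is a computation made at the start of the slot. At node $v$ exactly one of the following rules is applied.

\begin{enumerate}
\item[(a)] If the carrier holds a flow of type $c$ with $v\in c$, push $(c,0)$ onto the stack and put a blank in the carrier. Node $v$ idles.
\item[(b)] If the carrier holds a blank and the stack has top $(c,k)$, node $v$ sends one packet of that flow. If $k+1<n_c$, the top becomes $(c,k+1)$. If $k+1=n_c$, pop the flow and put it in the carrier in place of the blank.
\item[(c)] In all other cases nothing changes, and node $v$ idles.
\end{enumerate}
After node $N$ the carrier is emptied.

The scheme is feasible. Node numbers increase along routes, so a released flow is pushed at the first node of its route, and a popped flow is pushed at its next node during the same sweep. A flow popped at its last node stays in the carrier and is delivered at the end of the slot. Each node is visited once, so it sends at most one packet. Finally, a node idles in the slot in which it receives a push, so all packets of a flow have reached the node before it starts sending them.

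\subsection{Product Form}

Put $q_c=\lambda_c/\lambda_0$ and $r_v=\sum_{c:\,v\in c}n_cq_c$. We have $\epsilon\lambda_0=1-\epsilon-\epsilon\bar\lambda$, and $\epsilon n_c\le x+\epsilon$ for $c=(j,x)$. Hence \eqref{eq:eps} gives
\begin{equation}\label{eq:gap}
\epsilon\lambda_0(1-r_v)
=\epsilon\lambda_0-\sum_{c:\,v\in c}\epsilon n_c\lambda_c
\ge1-f_v-\epsilon(1+2\bar\lambda)
\ge\frac{1-f_v}{2}.
\end{equation}
In particular $r_v<1$. For a stack $s=(c_1,k_1)\cdots(c_m,k_m)$ at node $v$, define
\[
\pi_v(s)=(1-r_v)\,q_{c_1}\cdots q_{c_m}.
\]
The stacks of height $m$ have total mass $(1-r_v)r_v^m$, so $\pi_v$ is a probability distribution. Under $\pi_v$, the mean number of flows of a type $c$ with $v\in c$ is
\begin{equation}\label{eq:mean}
\sum_{m\ge1}(1-r_v)\,m\,n_cq_c\,r_v^{m-1}=\frac{n_cq_c}{1-r_v}.
\end{equation}
Let $\pi=\pi_1\otimes\dots\otimes\pi_N$.

\begin{prop}\label{prop:key}
If the carrier's label and the stacks have joint law $p\otimes\pi$ before a sweep, they have the same joint law after the visit to node $N$.
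\end{prop}

\begin{proof}
The visit to $v$ is a map on pairs (label in the carrier, stack at $v$). For each stack $s$ and each type $c$ with $v\in c$, rules (a) and (b) give the cycle
\begin{equation}\label{eq:cycle}
\big(c,\,s\big)\mapsto\big(0,\,s(c,0)\big)\mapsto\big(0,\,s(c,1)\big)\mapsto\dots\mapsto\big(0,\,s(c,n_c-1)\big)\mapsto\big(c,\,s\big).
\end{equation}
These cycles are disjoint, and all other pairs are fixed by rule (c). The map is therefore a permutation. The measure $p\otimes\pi_v$ is constant on each cycle, because
\[
p(c)\,\pi_v(s)=p(0)\,q_c\,\pi_v(s)=p(0)\,\pi_v\big(s(c,k)\big).
\]
So the visit preserves $p\otimes\pi_v$. It does not involve the other stacks, so it preserves $p\otimes\pi$. A sweep is a composition of $N$ visits.
\end{proof}

Let $Y_t$ consist of the list of labels in the gate and the $N$ stacks at time $t\epsilon$, just before the release. Then $(Y_t)$ is a Markov chain on a countable set, started at the empty state. Let $\mu$ be the law under which the gate has length distributed as $\nu$, its labels are i.i.d.\ with law $p$, and the stacks are independent of the gate with law $\pi$.

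\begin{lem}\label{lem:stat}
The empty state is positive recurrent, and $\mu$ is the stationary distribution of its communicating class.
\end{lem}

\begin{proof}
Suppose that $Y_t$ has law $\mu$, and condition on $Q_t$ and $A_t$. If $Q_t=0$, the stacks do not change. If $Q_t\ge1$, the released label and the stacks have law $p\otimes\pi$ and are independent of all other labels, old and new, so Proposition~\ref{prop:key} applies. In both cases the new stacks have law $\pi$ and are independent of the $Q_{t+1}$ labels now in the gate, which are i.i.d.\ with law $p$. Since $Q_{t+1}$ has law $\nu$, the law $\mu$ is stationary.

It remains to check that the empty state can be reached from every state. Let no flows arrive, and let one blank arrive per slot. Once the flows in the gate have been released, every sweep starts with a blank and sends a packet unless all stacks are empty. So the stacks empty after finitely many slots. Then let nothing arrive until the gate is empty. This finite sequence of events has positive probability.
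\end{proof}

\subsection{Delay Analysis}

\begin{proof}[Proof of Theorems~\ref{thm:wait} and~\ref{thm:sched}]
Fix a type $c=(j,x)$. As $\T$ is countable, it suffices to treat this one type. Let $m(Y_t)$ count the type-$c$ flows in the gate, or else those on the stacks. Let $M_i$ be the number of times $t$ at which the $i$-th flow of type $c$ is counted. We first recall the argument for Little's law \cite{Little}, in the form
\begin{equation}\label{eq:little}
\lim_{k\to\infty}\frac1k\sum_{i=1}^k\epsilon M_i=\frac{\E_\mu[m]}{\lambda_c}\qquad\text{with probability }1.
\end{equation}
Let $T_1<T_2<\cdots$ be the times at which $Y_t$ is empty, and let $K_n$ be the number of type-$c$ arrivals before time $T_n\epsilon$. Counting in two ways,
\[
\sum_{i\le K_n}M_i=\sum_{t<T_n}m(Y_t).
\]
By Lemma~\ref{lem:stat} and the ergodic theorem for positive recurrent chains \cite{Asmussen}, the right side divided by $T_n$ tends to $\E_\mu[m]$ almost surely. By the strong law of large numbers, $K_n/T_n\to\epsilon\lambda_c$ and $T_{n+1}/T_n\to1$. This proves \eqref{eq:little} along $k=K_n$. The full limit follows because $M_i\ge0$ and $K_{n+1}/K_n\to1$.

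\smallskip
\emph{Waiting delay.} Let $m$ count flows in the gate. A flow is first counted within time $\epsilon$ of its arrival and is last counted when it is admitted, so its waiting delay is at most $\epsilon M_i$. By \eqref{eq:little} and \eqref{eq:pk},
\[
D_W^c\le\frac{p(c)\,\E_\nu[Q]}{\lambda_c}=\frac{\E_\nu[Q]}{R}\le1 .
\]

\emph{Scheduling delay.} Let $m$ count flows on the stacks. A flow admitted at the start of slot $t_1$ and delivered at the end of slot $t_2$ is counted at $t=t_1+1,\dots,t_2$, so its scheduling delay is $\epsilon+\epsilon M_i$. By \eqref{eq:little}, \eqref{eq:mean} and \eqref{eq:gap},
\[
D_S^c=\epsilon+\sum_{v\in j}\frac{\epsilon n_c}{\epsilon\lambda_0(1-r_v)}
\le\epsilon+\sum_{v\in j}\frac{2(x+\epsilon)}{1-f_v}
\le\epsilon+d_j+\sum_{v\in j}\frac{2x}{1-f_v},
\]
where the last step uses $2\epsilon\le1-f_v$.
\end{proof}

\section{Discussion}\label{sec:discussion}

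Our controller performs $O(N)$ stack operations per slot and simulates no auxiliary network. By contrast, \cite[Section 6]{SX} notes that its evaluation of the store-and-forward allocation takes exponential time. The blanks are our controller's only source of randomness, and they can be fixed in advance. By Fubini's theorem, almost every realization of the blank process defines a deterministic scheme for which Theorem~\ref{thm:main} holds.

The simplification has a cost in the slot length. Condition \eqref{eq:eps} involves the arrival rate $\bar\lambda$ of the whole network, whereas the choice in \cite{SX} involves only the rates at individual nodes, so our slots may be shorter. This does not affect the theorem, in which $\epsilon$ is chosen freely and does not appear in the bound. Our argument also says nothing about the particular policies analyzed in \cite{SX}. Like the theorem it reproves, it assumes Poisson arrivals and an acyclic network.

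\end{document}
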